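# The Price of Large Rewards in Differentially Private High-dimensional Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $s$-sparse linear contextual bandits under joint differential privacy and a margin condition, when the noise has variance at most one and magnitude at most $B\le\infty$. For regular contexts we determine the minimax regret under pure privacy up to constant factors. Let $L\asymp\log\min\{B,\varepsilon T/s\}$. If the noise law may change over time, large rewards cost $\Theta(sL/\varepsilon)$. Without a reward bound, privacy therefore multiplies the logarithmic regret by $1/\varepsilon$. If the law is fixed, the cost falls to $\Theta((s+\log L)/\varepsilon)$. One formula covers every number of noise laws, and the lower bounds on these costs also hold under approximate privacy.

## 1 Introduction

In a sparse linear contextual bandit, each of $T$ users arrives with one feature vector in $\mathbb R^d$ per arm. The learner picks an arm and observes a noisy linear reward that depends on only $s$ coordinates. When contexts are diverse and near-ties between arms are rare, regret logarithmic in $T$ is possible.

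In a clinical trial, an outcome such as the length of a hospital stay may have modest variance and still take very large values. Its distribution may also change when a new site joins. Rare large outcomes are a particular difficulty for a private learner, because a few patients then carry most of the information about the mean.

Shukla [1] studies this problem under joint differential privacy (JDP), with bounded noise of a given variance. That paper states a regret bound of $O(s^{3/2}\log^3T/\varepsilon)$ under a margin condition, with a constant that is at least quadratic in the reward bound. It identifies bounded rewards as its strongest assumption and regards the assumption as necessary for privacy. Its lower bound does not depend on $\varepsilon$ when $\varepsilon\le1$.

We ask how much the reward bound must cost, and whether the factor $1/\varepsilon$ must multiply a growing function of $T$.

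### 1.1 Our Contributions

Suppose the noise has variance at most $1$, is bounded by $B$, and follows at most $m$ different laws during the $T$ rounds. Put
$$L=\log\big(e\min\{B,\varepsilon T/s\}\big),\qquad \Lambda=\min\{m,L\}.$$

**Theorem 1 (Minimax Regret).** For two arms and regular contexts (Section 2, with any fixed $\gamma\le1/4$), the minimax regret of $(\varepsilon,0)$-JDP algorithms is of order
$$s\log\frac Ts+\frac s\varepsilon\log\frac{ed}s+\frac\Lambda\varepsilon\Big(s+\log\frac{eL}\Lambda\Big).\tag{1}$$
The first and third terms remain lower bounds under $(\varepsilon,\delta)$-JDP for all $\delta\le1/T$.

Theorem 1 combines Theorems 3 and 4 below. It has three consequences.

- **The reward bound costs exactly a logarithm.** For unrestricted $m$ and large $T$, the third term is of order $s\log B/\varepsilon$.
- **Without a reward bound, the price of privacy is multiplicative.** For $B=m=\infty$, the coefficient of $\log T$ is of order $s/\varepsilon$, against $s$ without privacy. So $s^{3/2}\log^3T/\varepsilon$ can be improved to $s(\log(ed/s)+\log T)/\varepsilon$ uniformly in $B$, and for large $T$ no further.
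- **Identically distributed noise is exponentially cheaper.** For $m=1$, the dependence on $B$ is $\log\log B/\varepsilon$, and this is also necessary. Without privacy, neither $m$ nor $B$ affects the rate.

The last saving relies on regularity. Under the context assumptions of [1] alone, even i.i.d. users can force regret $\Omega(s\min\{s,L\}/\varepsilon)$ (Theorem 5).

Our algorithm takes exponential time, and its purpose is to show that the lower bounds are sharp. For $\delta>0$ we do not claim that the second term of (1) is necessary. In our hard instances the noise law depends on the context, as it does for Bernoulli rewards.

### 1.2 Related Work

Without privacy, the $\log T$ rate under a margin condition goes back to [2]. Liu and Song [3] obtain the sparse rate $s(\log d+\log T)$. They show that the cost of locating a coordinate need be paid only once, and we use the same accounting.

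JDP was brought to contextual bandits in [4]. The closest work to ours is FLIPHAT [5], which treats sparse bandits with sub-Gaussian noise. The privacy terms in its lower bounds, like those in [6], do not grow with $T$. Recent work on general contexts [7, 8] concerns $\sqrt T$ regret with bounded rewards. Lower bounds of order $\log T/\varepsilon$ are known for multi-armed bandits [4], including heavy-tailed ones [9]. They come from the need to explore bad arms. In our instances either arm reveals the reward of the other, so exploration plays no role.

At a fixed sample size $n$, private estimation of a scalar mean with bounded variance has minimax squared error $1/(n\varepsilon)$ [10, 11]. The hard distributions have rare large values, and ours build on them. Summing this risk over $n$ suggests $\log T/\varepsilon$. Theorem 1 shows that the sum can be attained when the law changes, but not by any single law.

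Our estimator applies the exponential mechanism to robust pairwise comparisons, in the spirit of [12, 13], with a sparsity prior as in [14]. Clipping at a private quantile is taken from [15, 16]. The lower bounds use fingerprinting [17, 18], in a divergence-theorem form related to [19]. The $\log\log$ term comes from an argument analogous to lower bounds for adaptive estimation [20].

## 2 Model and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\psi_M$ for clipping to $[-M,M]$. Let
$$\lambda=\log(ed/s),\qquad \bar s=s+\log(eL/\Lambda).$$
Throughout, $2\le s\le d$, $0<\varepsilon\le1$, $B\ge B_0$ and $T\ge B_0s\lambda/\varepsilon$, where $B_0$ is a large absolute constant. The constants $c,C$ may depend on $\gamma$ and $K$ (defined below) in Section 5. They are absolute in Section 6.

The record of user $t$ consists of contexts $\mathcal X_t=(X_{t,k})_{k\in[K]}$ and potential rewards $r_{t,k}=\langle X_{t,k},\theta\rangle+\eta_{t,k}$. Here $\|\theta\|\le1$ and $\|\theta\|_0\le s$. Records are independent, and the $\mathcal X_t$ are identically distributed. The learner sees $\mathcal X_t$, chooses $k_t$ and observes $r_{t,k_t}$. Its regret is
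$$R_T=\sum_{t\le T}\mathbb E\max_k\langle X_{t,k}-X_{t,k_t},\theta\rangle .$$

### 2.1 Model Assumptions

**Assumption 1 (Noise).** Given $\mathcal X_t$, each $\eta_{t,k}$ has mean zero, variance at most $1$ and magnitude at most $B$. At most $m$ of the $T$ conditional laws of $(\eta_{t,k})_k$ given $\mathcal X_t$ are distinct.

Thus $m=1$ means that users are i.i.d. The learner knows $s,T,B,m$ and the constant $\gamma$ below. It does not know the laws or their schedule.

Let $X(w)$ be the context that maximizes $\langle X_k,w\rangle$, with ties broken uniformly by coins drawn in advance.

**Assumption 2 ($\gamma$-Regularity).** For some $\gamma\in(0,1]$, all $s$-sparse $w$ with $\|w\|\le1$, and all $2s$-sparse $v$:

- (A1) $\mathbb E\max_k\langle X_k,v\rangle^2\le\gamma^{-2}\|v\|^2$.
- (A2) $\mathbb E|\langle X(w),v\rangle|\ge\gamma\|v\|$.
- (A3) $\mathbb E\langle X(\theta)-X(w),\theta\rangle\le\gamma^{-1}\|w-\theta\|^2$.

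These conditions play the roles of the boundedness, diversity and margin assumptions of [1]. Section 6.1 gives a context law that satisfies both sets of assumptions, with $\gamma=1/4$.

### 2.2 Privacy Preliminaries

**Definition 1 (JDP [4, 5]).** An algorithm is $(\varepsilon,\delta)$-JDP if $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ whenever the two runs use streams that differ only in record $t$, and $E$ is an event about the actions other than $k_t$.

We use basic composition and the following standard facts [21, 22].

- *Exponential mechanism.* If changing one record changes each $q(u)$ by at most $\varepsilon/4$, then sampling $u$ with probability proportional to $e^{-q(u)}$ is $\varepsilon/2$-differentially private.
- *Sparse vector technique.* Add $\mathrm{Lap}(4/\varepsilon)$ noise to a threshold and independent $\mathrm{Lap}(8/\varepsilon)$ noise to each of a sequence of counts. Reporting the first count to reach the threshold is $\varepsilon/2$-differentially private, if only its index is reported.
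- *Billboard lemma.* If each action is a function of that user's record and a common differentially private output, then the actions are JDP.

## 3 PrivateClippedGreedy

The algorithm plays greedily in episodes of doubling length. After each episode it privately chooses a clipping level and computes a new estimate. Put $A=32/\gamma^3$.

**Algorithm 1 (PrivateClippedGreedy).** Set $\hat\theta_0=0$. For $\ell=0,1,\dots$, let
$$n=n_\ell=2^\ell\lceil\bar s/\varepsilon\rceil,\qquad \zeta=\zeta_\ell=\frac{\bar s}{n\varepsilon},\qquad M_0=\max\{A,\varepsilon\sqrt{n/s}\}.$$

1. Play the arm with context $X(\hat\theta_\ell)$ for $n$ rounds. Let $(x_i,y_i)_{i\le n}$ be the chosen contexts and their rewards.
2. If $\zeta<B^{-2}$, set $M=\max\{2B,M_0\}$. Otherwise call the episode *active*, obtain $\hat h$ from ClipLevel, and set $M=\max\{4\hat h,M_0\}$.
3. Obtain $\hat\theta_{\ell+1}$ from SparseComparison at level $M$, and discard the data.

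### 3.1 ClipLevel

Let $I=\lceil\log_4(L/\Lambda)\rceil$ and $h_j=2^{-j}\zeta^{-1/2}$ for $0\le j\le I$. Apply the sparse vector technique with threshold $200n\zeta$ to the counts $\#\{i:|y_i|>h_j\}$, for $j=1,\dots,I$. If it stops at $j$, return $h_{j-1}$. If it never stops, return $h_I$.

### 3.2 SparseComparison

Let $\varrho=\sqrt sM/(n\varepsilon)$ and $\mathcal U=\{u\in\varrho\mathbb Z^d:\|u\|_0\le s,\ \|u\|\le1\}$. For $\Delta>0$ define
$$M_\Delta=\min\{M,A/\Delta\},\qquad \beta_\Delta=\frac{n\varepsilon}{8M_\Delta}.$$
For $u,u'\in\mathcal U$ at distance $\Delta>0$, the evidence for $u'$ against $u$ is
$$G(u,u')=\beta_\Delta\Big[\frac1n\sum_i\psi_{M_\Delta}\big(y_i-\langle x_i,u\rangle\big)\operatorname{sign}\langle x_i,u'-u\rangle-\frac{\gamma\Delta}2\Big].$$
Set $G(u,u)=0$. Return $u\in\mathcal U$ with probability proportional to $e^{-q(u)}$, where
$$q(u)=\lambda\|u\|_0+\max_{u'\in\mathcal U}\{G(u,u')-\lambda\|u'\|_0\}.$$
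A comparison between distant candidates tolerates more bias, so it uses a lower clipping level and a larger weight.

## 4 Privacy Guarantees

**Theorem 2 (Privacy of Algorithm 1).** On all streams, including those with unbounded rewards, the sequence of estimates is $\varepsilon$-differentially private and the actions are $(\varepsilon,0)$-JDP.

*Proof.* Fix the tie-breaking coins and change one record in episode $\ell$. The law of $\hat\theta_0,\dots,\hat\theta_\ell$ is unaffected. Given these estimates, only one pair $(x_i,y_i)$ changes.

ClipLevel is $\varepsilon/2$-private. For fixed $M$, each $G(u,u')$ changes by at most $2M_\Delta\beta_\Delta/n=\varepsilon/4$, and hence so does each $q(u)$. By composition, $\hat\theta_{\ell+1}$ is $\varepsilon$-private. Later estimates depend on the changed record only through $\hat\theta_{\ell+1}$. The billboard lemma completes the proof. ∎

## 5 Regret Guarantee

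We first bound the error at a fixed clipping level, then analyze the private choice of level, and finally sum over episodes.

### 5.1 Utility Guarantees

Fix an episode and condition on the past. The pairs $(x_i,y_i)$ are independent, each $x_i$ has the law of $X(\hat\theta_\ell)$, and $\eta_i=y_i-\langle x_i,\theta\rangle$ has mean zero given $x_i$. With a constant $C_0$ chosen below, define
$$b(h)=\frac1n\sum_i\mathbb E(|\eta_i|-h)_+,\qquad \vartheta_n^2=\sum_j\theta_j^2\,\mathbf 1\Big\{\theta_j^2<\frac{C_0\lambda}{n\varepsilon}\Big\}.$$

**Lemma 1 (Estimation Error).** Fix $M\ge M_0$ and $\kappa\ge s$, and let
$$\alpha(M,\kappa)=\frac{\kappa M}{n\varepsilon}+b(M/2)+\vartheta_n .$$
For all $t\ge1$, the output $\hat\theta^M$ of SparseComparison satisfies
$$\mathbb P\big(\|\hat\theta^M-\theta\|>Ct\,\alpha(M,\kappa)\big)\le e^{-t\kappa}.$$

*Proof.* Write $\bar\alpha=\alpha(M,\kappa)$. Since $M\ge M_0$, we have $\varepsilon/M\le sM/(n\varepsilon)\le\bar\alpha$.

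*Step 1: a reference point.* Set to zero the coordinates of $\theta$ counted in $\vartheta_n$, and round the others toward zero in $\varrho\mathbb Z$. This gives $u^*\in\mathcal U$ with $\|u^*-\theta\|\le\vartheta_n+\sqrt s\varrho\le\bar\alpha$. Every nonzero coordinate of $u^*$ has square at least $C_0\lambda/(4n\varepsilon)$.

*Step 2: exponential moments.* Consider $G(u,u')$, where one of $u,u'$ is $u^*$ and $\Delta=\|u-u'\|>0$. Without clipping, each summand would have mean $\mathbb E[\langle x,\theta-u\rangle\operatorname{sign}\langle x,u'-u\rangle]$. By (A1) and (A2), this is at most $\bar\alpha/\gamma$ if $u=u^*$, and at least $\gamma\Delta-\bar\alpha/\gamma$ if $u'=u^*$.

We have $M_\Delta\ge A/2$ and $\|\theta-u\|\le\min\{2,\bar\alpha+\Delta\}$. Since $(|z|-h)_+\le z^2/(4h)$, clipping changes the average of the means by at most
$$b(M_\Delta/2)+\frac{\|\theta-u\|^2}{2\gamma^2M_\Delta}\le b(M/2)+\frac\Delta{2A}+\frac{2(\bar\alpha+\Delta)}{\gamma^2A}.$$

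After multiplication by $\beta_\Delta/n$, the summands are independent and bounded by $1$. Their second moments sum to at most
$$\beta_\Delta\cdot\frac{\varepsilon}{8M_\Delta}\cdot\frac5{\gamma^2}\le\frac{\beta_\Delta}{\gamma^2}\Big(\bar\alpha+\frac\Delta A\Big).$$

Apart from the factor $\beta_\Delta$, the multiples of $\Delta$ in these two displays total at most $4\Delta/(\gamma^2A)=\gamma\Delta/8$. Now use $e^y\le1+y+y^2$ for $|y|\le1$. Let $\alpha=C\bar\alpha$ for a large enough $C\ge1$. For every $u$ at distance $\Delta$ from $u^*$, both $\log\mathbb Ee^{G(u^*,u)}$ and $\log\mathbb Ee^{-G(u,u^*)}$ are at most $\frac\gamma8\beta_\Delta(\alpha-3\Delta)$.

Define
$$F(\Delta)=\frac\gamma4\beta_\Delta\Delta=\frac{\gamma n\varepsilon}{32}\max\Big\{\frac\Delta M,\frac{\Delta^2}A\Big\}.$$
Since $\beta_\Delta$ is nondecreasing, $\frac\gamma8\beta_\Delta(\alpha-\Delta)\le F(\alpha)$. Therefore, for all $u\in\mathcal U$,
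$$\max\big\{\mathbb Ee^{G(u^*,u)},\ \mathbb Ee^{-G(u,u^*)}\big\}\le e^{F(\alpha)-F(\|u-u^*\|)}.\tag{2}$$
Note also that $F(\alpha)\ge c\kappa\ge cs$.

*Step 3: summing over candidates.* The vector $v=u-u^*$ is $2s$-sparse, so $\|v\|\ge\|v\|_1/\sqrt{2s}$. Hence
$$\tfrac12F(\|v\|)\ge c_1\sum_j\big(|v_j|/\varrho+n\varepsilon v_j^2\big)$$
for a constant $c_1$ depending only on $\gamma$. Choose $C_0=4/c_1$ and consider
$$Z=\sum_{u\in\mathcal U}\exp\big\{-\tfrac12F(\|u-u^*\|)-\lambda(\|u\|_0-\|u^*\|_0)\big\}.$$
Insert the lower bound on $F$ and extend the sum to all of $\varrho\mathbb Z^d$. It then factorizes over coordinates. A coordinate with $u_j^*=0$ contributes at most $1+Ce^{-\lambda}$. Any other contributes at most $C+\exp\{\lambda-c_1n\varepsilon(u_j^*)^2\}\le C+1$. Since $de^{-\lambda}\le s$, we get $Z\le e^{Cs}$. Thus $e^{F(\alpha)}Z\le e^{C_2F(\alpha)}$ for a constant $C_2$.

*Step 4: the tail.* Let $Z_t$ be the sum of $e^{-q(u)}$ over $u$ with $\|u-u^*\|\ge t\alpha$. We have $q(u)\ge G(u,u^*)+\lambda(\|u\|_0-\|u^*\|_0)$ and $F(t\alpha)\ge tF(\alpha)$. So (2) gives
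$$\mathbb EZ_t\le e^{(C_2-t/2)F(\alpha)}.$$
Bounding the maximum in $e^{q(u^*)}$ by a sum, (2) also gives $\mathbb Ee^{q(u^*)}\le e^{C_2F(\alpha)}$. By $\min\{1,z\}\le\sqrt z$ and Cauchy–Schwarz,
$$\mathbb P(\|\hat\theta^M-u^*\|\ge t\alpha)\le\mathbb E\min\{1,Z_te^{q(u^*)}\}\le e^{(C_2-t/4)F(\alpha)}.$$
Replacing $t$ by a large constant multiple proves the lemma. ∎

For the clipping level, define
$$\tau(h)=\frac1n\sum_i\mathbb P(|y_i|>h),\qquad \bar b(h)=\int_h^\infty\tau,\qquad \Psi_\ell=\inf_{h\ge0}\{\zeta h+\bar b(h)\}.$$
Thus $\Psi_\ell$ is the best available balance between privacy noise and clipping bias. Since $\mathbb Ey_i^2\le C$, we have $\bar b(h)\le C/h$ and $\Psi_\ell\le C\sqrt\zeta$.

**Lemma 2 (Accuracy of ClipLevel).**
$$\|\zeta\hat h+\bar b(\hat h)\|_{L^4}\le C\big(\Psi_\ell+\sqrt{\zeta\Lambda/L}\big).$$

*Proof.* We have $n\zeta=\bar s/\varepsilon\ge\bar s$ and $I+1\le e^{\bar s}$. By Laplace and Chernoff tail bounds, the following hold except with probability $Ce^{-4\bar s}\le C(\Lambda/L)^4$:

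- Every noise variable has magnitude at most $40n\zeta$.
- Every count with $\tau(h_j)<\zeta$ is below $120n\zeta$.
- Every count with $\tau(h_j)>560\zeta$ is above $280n\zeta$.

Also $\tau(h_0)\le C\zeta$ by Markov's inequality. On this event, therefore, $\tau(\hat h)\le C\zeta$, and either $\hat h=h_I$ or $\tau(\hat h/2)\ge\zeta$.

The bound $\tau(\hat h)\le C\zeta$ gives $\bar b(\hat h)\le\bar b(h)+C\zeta h$ for every $h$, so $\bar b(\hat h)\le C\Psi_\ell$. If $\tau(\hat h/2)\ge\zeta$, then $\zeta h+\bar b(h)\ge\zeta\hat h/2$ for every $h$, so $\zeta\hat h\le2\Psi_\ell$. If $\hat h=h_I$, then $\zeta\hat h\le\sqrt{\zeta\Lambda/L}$.

Off the event, $h_I\le\hat h\le h_0$ still gives $\zeta\hat h+\bar b(\hat h)\le C\sqrt{\zeta L/\Lambda}$. This adds at most $C\sqrt{\zeta\Lambda/L}$ to the $L^4$ norm. ∎

### 5.2 Regret bounds under the Margin Condition

**Lemma 3 (Episodic Error).** Conditionally on the past,
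$$n\,\mathbb E\|\hat\theta_{\ell+1}-\theta\|^2\le C\Big(s+\frac{2^{-\ell}s}\varepsilon+n\vartheta_n^2+\frac{\bar s}\varepsilon D_\ell\Big),$$
where $D_\ell=\Psi_\ell^2/\zeta_\ell+\Lambda/L$ for active episodes and $D_\ell=B^2\zeta_\ell$ otherwise.

*Proof.* First note that $n\big(sM_0/(n\varepsilon)\big)^2\le s+A^22^{-\ell}s/\varepsilon$. In an inactive episode $b(M/2)=0$, and Lemma 1 with $\kappa=s$ gives the claim.

In an active episode, $M$ depends on the data. For the analysis, run SparseComparison at every possible level. Put $\alpha_{M_0}=\alpha(M_0,s)$, and $\alpha_{M'}=\alpha(M',\bar s)$ for the at most $e^{\bar s}$ other levels $M'$. By Lemma 1 and a union bound, $\max_{M'}\|\hat\theta^{M'}-\theta\|/\alpha_{M'}$ has fourth moment at most $C$. Cauchy–Schwarz gives
$$\mathbb E\|\hat\theta_{\ell+1}-\theta\|^2\le C\|\alpha_M\|_{L^4}^2.$$
Since $\eta_i=y_i-\mathbb E[y_i\mid x_i]$, Jensen's inequality gives $b(2h)\le2\bar b(h)$. Hence
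$$\alpha_M\le\frac{sM_0}{n\varepsilon}+4\zeta\hat h+2\bar b(\hat h)+\vartheta_n .$$
Apply Lemma 2 and use $n=\bar s/(\varepsilon\zeta)$. ∎

Any one ratio $\Psi_\ell^2/\zeta_\ell$ can be of constant order. The next proof uses Hardy's inequality to show that one noise law contributes only a constant to their *sum*.

**Theorem 3 (Regret of Algorithm 1).** Under Assumptions 1 and 2,
$$R_T\le C\Big(s\log\frac Ts+\frac{s\lambda}\varepsilon+\frac{\Lambda\bar s}\varepsilon\Big).$$

*Proof.* By (A3), episode $0$ costs at most $C\bar s/\varepsilon$, and episode $\ell+1$ costs at most $Cn_\ell\mathbb E\|\hat\theta_{\ell+1}-\theta\|^2$. We sum Lemma 3 over the $O(\log(T/s))$ episodes.

The first two terms contribute $C(s\log(T/s)+s/\varepsilon)$. For the third,
$$\sum_\ell n_\ell\vartheta_{n_\ell}^2=\sum_{j:\theta_j\ne0}\theta_j^2\sum_{\ell:\,n_\ell<C_0\lambda/(\varepsilon\theta_j^2)}n_\ell\le\frac{2C_0s\lambda}\varepsilon .$$

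It remains to show $\sum_\ell D_\ell\le C\Lambda$. The inactive episodes give a geometric series with sum at most $2$. An active episode has $2^\ell\le\min\{B^2,\varepsilon T/s\}$, so there are at most $3L$ of them. Their terms $\Lambda/L$ sum to at most $3\Lambda$, and their terms $\Psi_\ell^2/\zeta_\ell$ sum to at most $CL$. We show that the last sum is also at most $Cm$.

Let $\tau^*(h)$ be the sum of $\mathbb P(|r_k|>h)$ over all arms $k$ and all distinct noise laws. Then $\tau\le\tau^*$ in every episode, whatever the past. Define $f(z)=\inf\{h\ge0:\tau^*(h)\le z\}$. We have
$$\int_0^\infty f^2=\int_0^\infty2h\,\tau^*(h)\,dh\le Cm.$$
Choosing $h=f(\zeta_\ell)$ in the definition of $\Psi_\ell$ gives $\Psi_\ell\le\int_0^{\zeta_\ell}f$. The intervals $(\zeta_\ell,2\zeta_\ell)$ are disjoint, so Hardy's inequality yields
$$\sum_\ell\frac{\Psi_\ell^2}{\zeta_\ell}\le2\int_0^\infty\Big(\frac1z\int_0^zf\Big)^2dz\le8\int_0^\infty f^2\le Cm.\qquad∎$$

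## 6 Lower Bounds

**Theorem 4 (Lower Bound under JDP).** Let $0\le\delta\le1/T$. Every $(\varepsilon,\delta)$-JDP algorithm has regret at least
$$c\Big(s\log\frac Ts+\frac{s\Lambda}\varepsilon+\frac\Lambda\varepsilon\log\frac{eL}\Lambda+\frac{s\lambda}\varepsilon\mathbf 1\{\delta=0\}\Big)$$
on some two-armed instance satisfying Assumptions 1 and 2 with $\gamma=1/4$.

It suffices to prove the bound for each term separately. We split $\theta$ into pieces of decreasing size. In each phase of play, the pieces not yet revealed affect the rewards only through rare large values.

### 6.1 The hard instances

**Contexts.** Let $X_t$ be uniform on $[-1,1]^d$. Arm $a\in\{\pm1\}$ has context $aX_t$ and reward $aY_t$, where $\mathbb E[Y_t\mid X_t]=g_t=\langle X_t,\theta\rangle$. Playing $a_t$ costs $|g_t|-a_tg_t$. We take $\theta=e_1/2+v$ with $v\perp e_1$ and $\|v\|\le1/100$. Given the last $d-1$ coordinates of $X_t$, the variable $g_t$ is uniform on the unit-length interval centered at $\langle X_t,v\rangle$.

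This context law is symmetric, has covariance $I/3$, and satisfies $\|X_S\|\le\sqrt{|S|}$ and $\mathbb P(|2g_t|\le x)\le x$. It therefore meets the context and margin assumptions of [1], with relaxed symmetry required on the support of the law.

It is also $1/4$-regular. Condition (A1) is immediate. Hölder's inequality and $\mathbb E\langle X,w\rangle^4\le3(\mathbb E\langle X,w\rangle^2)^2$ give
$$\mathbb E|\langle X,w\rangle|\ge\|w\|/3,\tag{3}$$
which implies (A2). For (A3), put $u=w-\theta$. A mistake requires $|g|\le\Delta:=|u_1|+|\sum_{j>1}u_jX_j|$, so the expected cost is at most $2\mathbb E\Delta^2\le4\|u\|^2$.

**Rare large rewards.** Fix a negative power of two $r_*$. For integer $z$, let $Q_z$ be the point mass at $z$. For $z=\pm2^{-i}$ with $r_*\le|z|<1$, let $Q_z$ put mass $z^2$ at $1/z$ and the remaining mass at $0$. Between consecutive points of this grid, define $Q_z$ by linear interpolation of the measures.

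Then $Q_z$ has mean $z$, variance at most $1$, and support within $2/r_*$ of $z$. Its derivative in $z$, away from the grid, satisfies
$$\tfrac12\sum_y|\dot Q_z(y)|\le4|z|+r_*.\tag{4}$$
Indeed, the total variation distance is $r_*^2$ between $Q_0$ and $Q_{r_*}$. It is $4z^2$ between $Q_z$ and $Q_{2z}$ for grid points $0<z\le1/2$, and $1$ between consecutive integers. Negative $z$ is symmetric.

**Phases.** Let $r_j=2^{-30-j}$. Given a number of phases $J$ and a target $\Gamma_0\ge10^{-6}$, phase $j\in[J]$ lasts $N_j=4^j\lfloor\Gamma_0/r_0^2\rfloor$ rounds. The quantity $\Gamma=N_jr_j^2$ does not depend on $j$, and
$$\Gamma_0/2\le\Gamma\le\Gamma_0,\qquad N_jr_j\ge10^9\Gamma,\qquad \sum_{i\le j}N_ir_i\le2N_jr_j.\tag{5}$$

Choose $v_j\perp e_1$ with $\|v_j\|\le r_j$. Set $\theta=e_1/2+\sum_jv_j$, $\bar v_j=\sum_{i\ge j}v_i$ and $r_*=r_J$. In phase $j$, let
$$Y_t=\langle X_t,\theta-\bar v_j\rangle+y_t,\qquad y_t\sim Q_{\langle X_t,\bar v_j\rangle}.\tag{6}$$
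The last law remains in force until time $T$.

This instance uses at most $J$ noise laws. Suppose $J\le L/3$ and $\Gamma_0\le(s+J)/\varepsilon$. Then the noise is at most $C2^L$ and the phases last at most $C2^Ls/\varepsilon$ rounds in total. Since $\min\{B,\varepsilon T/s\}=e^{L-1}\ge B_0$, these quantities are at most $B$ and $T$ respectively.

### 6.2 The cost of one phase

Let $p=s-1$, and let $W_t\in\mathbb R^p$ consist of coordinates $2,\dots,s$ of $X_t$. Draw the $v_j$ independently and uniformly from the spheres of radius $r_j$ in these coordinates.

Fix $j$ and condition on all $v_i$ with $i\ne j$. Abbreviate $v=v_j$, $r=r_j$, $N=N_j$ and $\theta^0=\theta-v$. Define
$$\chi_t=\mathbf 1\{|\langle X_t,\theta^0\rangle|\le r/10\},\qquad V=\sum_{t\in\text{phase }j}\chi_ta_tW_t,\qquad \Phi(v)=\mathbb E_vV.$$
The field $\Phi$ is defined on the whole ball $\|v\|\le r$. It measures how the actions near the decision boundary respond to $v$.

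Every partial sum of $V$ has norm at most $V^*=\sup_{\|w\|\le1}\sum_t\chi_t|\langle W_t,w\rangle|$. We have $\mathbb E[\chi_t\mid W_t]\le r/5$. Symmetrization and contraction [23] bound the $L^2$ norm of the centered supremum by four times that of $\|\sum_t\sigma_t\chi_tW_t\|$, where the $\sigma_t$ are independent random signs. So whenever $Nr\ge p$,
$$\|V^*\|_{L^2}\le Nr/5+4\sqrt{Nrp/5}\le2Nr.\tag{7}$$
By (5), $Nr\ge p$ holds in both applications below.

**Lemma 4 (Regret in a Phase).** Suppose $\Phi$ is Lipschitz and $\operatorname{div}\Phi\le pN/100$ almost everywhere on the ball. Then the regret in phase $j$, averaged over $v$, is at least $\Gamma/100$.

*Proof.* Round $t$ costs at least $\chi_t\big(|\langle W_t,v\rangle|-a_t\langle W_t,v\rangle-r/5\big)$.

We have $\mathbb E[\chi_t\mid W_t]=r/5$ unless $|\langle X_t,\theta^0-e_1/2\rangle|>1/4$. By Chebyshev and Cauchy–Schwarz, that exceptional event contributes at most $r/75$ to $\mathbb E|\langle W_t,v\rangle|$. By (3), the regret in the phase is therefore at least
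$$\frac{Nr}5\Big(\frac r3-\frac r{75}-\frac r5\Big)-\langle\Phi(v),v\rangle\ge\frac\Gamma{50}-\langle\Phi(v),v\rangle .$$
By the divergence theorem, the average of $\langle\Phi(v),v\rangle$ over the sphere equals $r^2/p$ times the average of $\operatorname{div}\Phi$ over the ball. This is at most $\Gamma/100$. ∎

**Lemma 5 (Tracing).** Under (6), if $Nr\ge p$, every $(\varepsilon,\delta)$-JDP algorithm with $\delta\le1/T$ satisfies $\operatorname{div}\Phi\le192\,\varepsilon\Gamma N$ almost everywhere on the ball.

*Proof.* For a round $t$ in phase $i\le j$, put $z_t=\langle X_t,\bar v_i\rangle$. The first term of (6) does not depend on $v$, and $\nabla_vz_t=W_t$. Thus $v$ enters $\Phi$ only through the piecewise linear probabilities $Q_{z_t}(y)$. It follows that $\Phi$ is Lipschitz, and that almost everywhere
$$\operatorname{div}\Phi=\sum_t\mathbb E\sum_y\dot Q_{z_t}(y)\,\mathbb E\big[\langle W_t,V_{>t}\rangle\bigm|X_t,\,y_t=y\big].$$
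Here $t$ ranges over phases $1,\dots,j$, and $V_{>t}$ is the part of $V$ from rounds after $t$. The other rounds drop out because they do not depend on $y_t$ and $\sum_y\dot Q_z(y)=0$.

Let $V'_{>t}$ be the same statistic when record $t$ is replaced by a fixed record. It is independent of $X_t$. Given the other records, $V_{>t}$ is a function of actions other than $a_t$.

For any such function $\varphi$ with values in $[0,\bar\varphi]$, JDP gives $|\mathbb E\varphi-\mathbb E'\varphi|\le2\varepsilon\mathbb E'\varphi+\delta\bar\varphi$. Apply this to the positive and negative parts of $\langle W_t,V_{>t}\rangle$, and average over the other records. The conditional expectation in the display then differs from $\mathbb E[\langle W_t,V'_{>t}\rangle\mid X_t]$ by at most
$$2\varepsilon\,\mathbb E\big[|\langle W_t,V'_{>t}\rangle|\bigm|X_t\big]+2\delta\sqrt p\,\mathbb EV^*.$$
By (7) and $\delta\sqrt p\le\varepsilon$, this bound has $L^2$ norm at most $8\varepsilon Nr$. The comparison term does not depend on $y$, so it cancels in the sum over $y$.

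By (4), $\sum_y|\dot Q_{z_t}(y)|$ has $L^2$ norm at most $12r_i$. Cauchy–Schwarz and (5) give
$$\operatorname{div}\Phi\le96\,\varepsilon Nr\sum_{i\le j}N_ir_i\le192\,\varepsilon\Gamma N.\qquad∎$$

**The term $s\Lambda/\varepsilon$.** Take $J=\min\{m,\lfloor L/3\rfloor\}$ and $\Gamma_0=p/(20000\,\varepsilon)$. By Lemmas 4 and 5, each of the $J\ge\Lambda/4$ phases has average regret at least $cs/\varepsilon$.

**The term $s\log(T/s)$.** Keep the same prior and take $\Gamma_0=10^{-6}p$. Then $J\ge c\log(T/s)$ phases fit in $T$ rounds. Replace (6) by i.i.d. additive noise with density $\cos^2(\pi\eta/2)$ on $[-1,1]$. This density is continuously differentiable on $\mathbb R$ and has Fisher information $\pi^2$.

Phases $1,\dots,j$ contain at most $2N$ rounds, so their score $S$ with respect to $v$ satisfies $\mathbb E\|S\|^2\le\pi^2pN$. By (7),
$$\operatorname{div}\Phi=\mathbb E\langle V,S\rangle\le2\pi N\sqrt{p\Gamma}\le pN/100 .$$
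Lemma 4 gives regret $cs$ in each phase.

### 6.3 Unknown scales and unknown support

JDP does not protect a user's own action, so group privacy needs a small adjustment.

**Lemma 6 (Coupling).** Consider two instances with the same context law. Suppose the total variation distances between their records sum to at most $\mu$ over the first $n$ rounds. Let $E$ be an event about the contexts and actions in these rounds. Let $E^+$ be the event that $E$ can be made to hold by changing at most $10\mu$ actions. Then every $(\varepsilon,\delta)$-JDP algorithm satisfies
$$\mathbb P(E)\le e^{10\varepsilon\mu}\big(\mathbb P'(E^+)+10\mu\delta\big)+1/10 .$$

*Proof.* Use the same contexts in both streams and couple the rewards optimally. Later records are irrelevant and may be taken equal. With probability at least $9/10$, the set $\mathcal I$ of differing records has size at most $10\mu$.

Fix such a pair of streams. Let $E_{\mathcal I}$ be the event that $E$ can be made to hold by changing only actions in $\mathcal I$. Then $E\subseteq E_{\mathcal I}\subseteq E^+$, and $E_{\mathcal I}$ depends only on actions outside $\mathcal I$. Change the records in $\mathcal I$ one at a time, apply JDP to $E_{\mathcal I}$ at each step, and average. ∎

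We use two facts about a phase of length $N$ and scale $r$.

**(F1)** *If, with probability $q$, more than $Nr/64$ actions in the phase are suboptimal, then its regret is at least $cq^2\Gamma$.*

The density of $g_t$ is at most $1$, so a mistake probability $q_t$ in round $t$ costs at least $q_t^2/2$. Now use $\sum_tq_t\ge qNr/64$ and Cauchy–Schwarz.

**(F2)** *If $\|\theta-\theta'\|\ge r/2$, their optimal actions differ in more than $Nr/16$ rounds of the phase, except with probability $e^{-Nr/64}$.*

Write $\theta=e_1/2+v$ and $\theta'=e_1/2+v'$, and condition on the last $d-1$ coordinates. The disagreement probability equals $|\langle X,v-v'\rangle|$ whenever $|\langle X,v\rangle|$ and $|\langle X,v'\rangle|$ are at most $1/2$. By (3), Chebyshev and Cauchy–Schwarz, its mean is at least $\|v-v'\|/4\ge r/8$. Apply a Chernoff bound.

**The term $(\Lambda/\varepsilon)\log(eL/\Lambda)$.** Let $H=\lfloor L/(3m)\rfloor$. If $H\le1$, this term is $O(s\Lambda/\varepsilon)$ and is already covered. Otherwise $\Lambda=m$. Take $J=mH$ and $\Gamma_0=\log H/(360\varepsilon)$, and divide the phases into $m$ consecutive groups of $H$.

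Set $v_j=\omega_jr_je_2$ with $\omega_j\in\{0,1\}$. Independently in each group, with probability $1/2$ all the $\omega_j$ are zero. Otherwise a single uniformly chosen $\omega_j$ equals one. Use (6), except that the law of the first phase of the last group is kept until time $T$. The law then changes at most $m-1$ times.

Fix a group and condition on the others. Let $\omega$ be zero on this group, and let $\omega^j$ instead have a one at its phase $j$. In each phase $i\le j$, the two instances have the same first term in (6). Their arguments of $Q$ are at most $2r_i$ in magnitude and differ by at most $r_j$. By (4) and (5), Lemma 6 applies through phase $j$ with $\mu=18\Gamma$. Moreover,
$$e^{10\varepsilon\mu}\le\sqrt H,\qquad 10\mu\le N_jr_j/64,\qquad 10\mu\delta\sqrt H\le1/10 .$$
The last inequality uses $H\le L$ and $\varepsilon T\ge e^{L-1}$.

Let $E$ be the event that, in phase $j$, the two optimal action sequences differ in more than $N_jr_j/16$ rounds and the learner makes at most $N_jr_j/64$ mistakes relative to $\omega^j$. Write $R^{(j)}$ for the regret in phase $j$. There are two cases.

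- If $\mathbb P_{\omega^j}(E)\le1/2$, then (F2) and (F1) give $R^{(j)}(\omega^j)\ge c\Gamma$.
- Otherwise Lemma 6 gives $\mathbb P_\omega(E^+)\ge0.3/\sqrt H$. On $E^+$ there are more than $N_jr_j/32$ mistakes relative to $\omega$. So (F1) gives $R^{(j)}(\omega)\ge c\Gamma/H$.

The average regret in the group is therefore at least
$$\frac1{2H}\sum_j\big[H\,R^{(j)}(\omega)+R^{(j)}(\omega^j)\big]\ge\frac{c\log H}\varepsilon .$$
Summing over the $m$ groups proves this term.

**The term $s\lambda/\varepsilon$ for $\delta=0$.** If $d\le Cs$, this is again covered by $s\Lambda/\varepsilon$. Otherwise take $J=1$, $r=r_1$ and $N=N_1$. The constant-weight Gilbert–Varshamov bound gives a set $\mathcal V$ of $(s-1)$-sparse vectors orthogonal to $e_1$, of norm $r$ and at pairwise distance at least $r/2$, with $|\mathcal V|\ge100$ and $\log|\mathcal V|\asymp s\lambda$. Take $\Gamma_0=\log|\mathcal V|/(40\varepsilon)$. The phase fits because $T\ge B_0s\lambda/\varepsilon$.

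By (4), a record under $v_1=v\in\mathcal V$ is within total variation distance $2r^2$ of a record under $v_1=0$. So we may take $\mu=2\Gamma$.

Let $E_v$ be the event that the optimal action sequences for all pairs in $\mathcal V$ differ in more than $Nr/16$ rounds, and that the learner makes at most $Nr/64$ mistakes relative to $v$. By (F2) and (5), the first requirement fails with probability at most $1/10$.

Since $10\mu\le Nr/64$, the events $E_v^+$ are disjoint. Hence some $v$ has $\mathbb P_0(E_v^+)\le1/|\mathcal V|$, and Lemma 6 gives
$$\mathbb P_v(E_v)\le|\mathcal V|^{-1/2}+1/10\le1/5 .$$
By (F1), the regret under $v$ is at least $c\Gamma\ge cs\lambda/\varepsilon$. This completes the proof of Theorem 4, and with Theorems 2 and 3, of Theorem 1. ∎

### 6.4 Identically distributed users without regularity

The margin condition of [1] allows near-ties to concentrate in a few directions. Different types of users can then play the role of different phases.

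**Theorem 5 (Lower Bound for i.i.d. Users).** Suppose $\delta\le1/T$ and $\min\{B,\varepsilon T/s\}\ge B_0s^3$. Every $(\varepsilon,\delta)$-JDP algorithm has regret at least
$$\frac{cs}\varepsilon\min\{s,L\}$$
on some instance that satisfies Assumption 1 with $m=1$ and has contexts $\pm X$, where $X$ is symmetric and
$$\mathbb EXX^\top\succeq I/3,\qquad \|X_S\|^2\le s+|S|\ \text{ for all }S,\qquad \mathbb P(|2\langle X,\theta\rangle|\le x)\le2x\ \text{ for all }x>0 .$$

These instances meet the assumptions of [1] with the same constants as the cube, up to absolute factors. So even for i.i.d. users, no bound uniform in $T$ and $B$ can have a privacy term $o(s^2/\varepsilon)$ under those assumptions. We do not prove a matching upper bound for this larger class.

*Proof.* Let $p=s-1$. Choose a power of two $\rho_0\in[1/(2000p),1/(1000p)]$ and put $\rho_j=2^{-j}\rho_0$. Let $n_j=\lfloor p/(40\varepsilon\rho_j^2)\rfloor$. By the hypothesis, there is an integer $J$ with $c\min\{s,L\}\le J\le p$, $2/\rho_J\le B$ and $n_J\le T$.

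Each user has a type $\iota\in[p]$ and a first coordinate $U$. For each $j\le J$, with probability $\rho_j$ we have $\iota=j$ and $U=0$. Call this a *near-tie of type $j$*. With the remaining probability, $\iota$ is uniform and $U$ is a uniform sign. Coordinates $2,\dots,s$ of $X$ equal $\pm\sqrt p\,e_\iota$, with an independent uniform sign. The other coordinates are independent and uniform on $[-1,1]$.

For $\omega\in\{\pm1\}^J$ and $r_*=\rho_J$, let
$$v=\sum_{j\le J}\frac{\omega_j\rho_j}{\sqrt p}e_{j+1},\qquad \theta=e_1/2+v,\qquad Y=U/2+y,\quad y\sim Q_{\langle X,v\rangle}.$$
On a near-tie of type $j$ we have $|\langle X,\theta\rangle|=\rho_j$, and on all other users $|\langle X,\theta\rangle|\ge1/4$. The covariance is diagonal with entries at least $1/3$. The stated properties follow.

Fix all signs except $\omega_j$. Flipping $\omega_j$ changes a record by at most $(1/p+\rho_j)\rho_j^2\le2\rho_j^2/p$ in total variation. So Lemma 6 applies to the first $n_j$ rounds with $\mu=1/(20\varepsilon)$, and $10\mu\le n_j\rho_j/8$.

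Let $E$ be the event that these rounds contain at least $n_j\rho_j/2$ near-ties of type $j$, and that at most $n_j\rho_j/8$ of them are played wrongly for $\omega_j=1$. The first requirement holds with probability at least $9/10$ by a Chernoff bound. There are two cases.

- If $\mathbb P_+(E)\le1/2$, then under $\omega_j=1$ there are more than $n_j\rho_j/8$ mistakes on these near-ties with probability at least $2/5$.
- Otherwise Lemma 6 gives $\mathbb P_-(E^+)\ge1/5$. On $E^+$, at least $n_j\rho_j/4$ of these near-ties are played wrongly for $\omega_j=-1$.

Each such mistake costs $2\rho_j$. For uniform $\omega$, near-ties of type $j$ therefore contribute average regret at least $cn_j\rho_j^2\ge cs/\varepsilon$. Different types occur in disjoint sets of rounds, so the $J$ contributions add. ∎
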